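# Optimal control of differential inclusions with state-dependent and controlled delays and multivalued initial conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We derive Euler–Lagrange and Weierstrass conditions for an endpoint-constrained Bolza problem governed by a bounded Lipschitzian differential inclusion in $\mathbb R^n$ whose delays depend on the state and may be subject to choice. Neither convexity nor relaxation stability is assumed. One delayed argument may pass through the initial interval, on which the arc is a measurable selection of a given multifunction. Either its delay is constant, or it obeys a smooth law and crosses that interval transversally, under additional continuity and nondegeneracy conditions. The other arguments stay in the main interval and are selected from Lipschitzian multifunctions of the state. On the main interval no argument has to be monotone. The adjoint arc has bounded variation. It is linked to the optimal velocity at the delayed time wherever the delay law is $C^1$ and the argument is not stationary, and to limits of difference quotients elsewhere. An example shows that $C^1$ cannot be weakened here to Lipschitz continuity. For one constant delay the result contains the main theorem of Mordukhovich and Wang (2003).

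**Keywords:** delay-differential inclusions, state-dependent delays, controlled delays, multivalued initial conditions, necessary optimality conditions, variational analysis.

## 1. Introduction

We consider the following Bolza problem $(P)$:

$$\text{minimize } J[x,r]:=\varphi(x(a),x(b))+\int_a^b f\big(x(t),x(r(t)),r(t),\dot x(t),t\big)\,dt \tag{1}$$

over Borel arcs $x:[a-\Delta,b]\to\mathbb R^n$, absolutely continuous on $[a,b]$, and measurable delayed arguments $r=(r_1,\dots,r_m):[a,b]\to\mathbb R^m$, subject to

$$\dot x(t)\in F\big(x(t),x(r(t)),r(t),t\big),\quad r(t)\in R(x(t),t)\quad\text{a.e. }t\in[a,b], \tag{2}$$

$$x(s)\in C(s)\quad\text{a.e. }s\in[a-\Delta,a), \tag{3}$$

$$(x(a),x(b))\in\Omega. \tag{4}$$

Here $\Delta\ge0$, $x(r):=(x(r_1),\dots,x(r_m))$, and

$$R(\xi,t)\subset\{\sigma(\xi,t)\}\times[a,t]^{m-1},\qquad a-\Delta\le\sigma(\xi,t)\le t. \tag{5}$$

Thus only the first argument reaches the initial interval. A single-valued $R$ describes state-dependent delays, while a set-valued $R$ makes the delays controls.

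Mordukhovich and Wang (2003, Theorem 5.1) obtained an extended Euler–Lagrange inclusion for $m=1$ and $\sigma=t-\Delta$. They assumed relaxation stability, a.e. continuity in time, and convexity of $C$. On $[a,a+\Delta]$ they also required $F$ to be linear in the delayed state and $f$ to be convex in the delayed state and the velocity. Infinite-dimensional versions are due to Mordukhovich, Wang and Wang (2010). Hamiltonian conditions for hereditary inclusions were given by Clarke and Watkins (1986) and by Clarke and Wolenski (1996). Boccia and Vinter (2017) proved a nonsmooth maximum principle for control systems with several constant delays and set-valued initial data. Without delays, the Euler–Lagrange and Weierstrass conditions are known to need neither convexity nor relaxation; see Ioffe (1997) and Vinter and Zheng (1997).

State-dependent delays are not covered by these results, because $x\mapsto x(\sigma(x(t),t))$ is not locally Lipschitzian in the uniform norm. For smooth control systems their study goes back at least to Asher and Sebesta (1971). The recent minimum principle of Jiang, Mendico, Wei, Zeng and Zheng (2026) concerns differentiable data, a prescribed Lipschitzian history, a free right endpoint, and a delayed argument whose derivative is bounded below by a positive constant. Monotonicity, at least piecewise, is also the usual assumption for linearizing such equations; see Brokate and Colonius (1990) and Hartung (2012). We know of no Euler–Lagrange conditions for nonconvex inclusions with state-dependent or controlled delays.

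Theorem 5.1 below gives such conditions for bounded Lipschitzian data. It extends the theorem of Mordukhovich and Wang in three ways.

- The arguments $r_2,\dots,r_m$ are arbitrary measurable selections. They may rest, reverse direction, or concentrate on null sets. The Weierstrass condition holds jointly in the velocity, the delays, and the initial data.
- The argument that runs through the initial interval may depend on the state, although the optimal history is merely measurable. This requires hypothesis (H3)(b), which includes transversality and Lipschitz continuity of $C$. It brings in the coderivative of $C$ and a jump of the adjoint arc.
- Convexity, linearity, and relaxation stability are dropped. Continuity in time is needed at one instant only, and only under (H3)(b).

Our starting point is decoupling by quadratic penalties combined with Ekeland's principle, as in Vinter and Zheng (1997) and Clarke (2005). The new obstacle is that a perturbed argument may concentrate precisely where the velocity has been changed by a needle variation. The adjoint relation would then contain velocities unrelated to the optimal arc. We therefore allow large changes of velocity only on small sets that the optimal arguments rarely visit. These sets are selected in advance so that they still detect every failure of the Weierstrass condition.

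Section 2 constructs the approximating problems, and Section 3 collects the tools of generalized differentiation. Section 4 derives optimality conditions for the approximations. Section 5 contains the main theorem, its constant-delay case, and two examples.

We write $\mathbb B$ for the closed unit ball, $\delta(\cdot;S)$ for the indicator function of $S$, and $1_S$ for its characteristic function. The letter $c$ denotes constants depending only on the data and the reference solution.

## 2. Well-posed decoupled approximations

To a feasible pair $(x,r)$ we attach $\omega(t):=(x(t),x(r(t)),r(t),\dot x(t))$. A feasible pair $(\bar x,\bar r)$, with corresponding function $\bar\omega$, is a *local minimizer* if for some $\varepsilon_0>0$ it minimizes $J$ among feasible pairs with
$$|x(a)-\bar x(a)|+\|\omega-\bar\omega\|_{L^1}\le\varepsilon_0.$$
Fix such a pair, put $\bar e:=(\bar x(a),\bar x(b))$, and assume the following.

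**(H1)** There is a bounded open set $U\supset\bar x([a,b])$, with closure $X$, such that each $C(s)$, $s\in[a-\Delta,a]$, is a nonempty closed subset of $X$. For $(\xi,y,r)\in X\times X^m\times[a-\Delta,b]^m$, the sets $R(\xi,t)$ and $F(\xi,y,r,t)\subset M\mathbb B$ are nonempty and compact. They are measurable in $t$ and $L$-Lipschitzian in the other variables.

**(H2)** Near $\bar e$, the function $\varphi$ is Lipschitzian and $\Omega$ is closed. The function $f(\omega,t)$ is measurable in $t$ and $L$-Lipschitzian in $\omega$, and $J[\bar x,\bar r]$ is finite.

The sets
$$S(t):=\big\{\omega=(\xi,y,r,v)\ \big|\ \xi\in X,\ y\in X^m,\ r\in R(\xi,t),\ v\in F(\xi,y,r,t)\big\} \tag{6}$$
are compact, uniformly bounded, and measurable in $t$. Only the values of $f(\cdot,t)$ on $S(t)$ enter Theorem 5.1.

**(H3)** One of the following holds.

**(a)** $\sigma(\xi,t)=t-\Delta$ and $C$ is measurable. We then put $\bar\theta:=\min\{a+\Delta,b\}$.

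**(b)** $\sigma$ is $C^1$, $C$ is Lipschitzian, and there are $\bar\theta\in(a,b)$ and $\gamma>0$ such that:

- $\sigma(\bar x(t),t)<a$ for $t<\bar\theta$, and $\sigma(\bar x(t),t)>a$ for $t>\bar\theta$;
- $\sigma_t(\xi,t)+\langle\sigma_x(\xi,t),v\rangle\ge\gamma$ whenever $t\le\bar\theta+\gamma$, $(\xi,y,r,v)\in S(t)$, and $|\xi-\bar x(t)|\le\gamma$;
- $S(\cdot)$ is Hausdorff continuous at $\bar\theta$, and $f(\omega,\cdot)$ is continuous at $\bar\theta$;
- each set $\{t\mid\bar r_i(t)=\bar\theta\}$ is null.

In case (a) put $G(t):=\{t-\Delta\}\times C(t-\Delta)$ for $t<\bar\theta$. In case (b) put $G(t):=\operatorname{gph}C$, where $C(s):=C(a)$ for $s>a$.

We decrease $\varepsilon_0$ so that $\bar x(t)+2\varepsilon_0\mathbb B\subset U$ on $[a,b]$ and the local properties in (H2) hold on $\bar e+\varepsilon_0\mathbb B$. In case (b) we also arrange that $a<\bar\theta-\gamma$, $\bar\theta+\gamma<b$, $\varepsilon_0<\gamma$, and that $\sigma(\xi,t)>a$ for $t\ge\bar\theta+\gamma$ and $|\xi-\bar x(t)|\le\varepsilon_0$.

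For a function $x$ on $[a,b]$, let $x^0$ be its continuation to $\mathbb R$ by constants, and let
$$x^h(s):=\frac1h\int_s^{s+h}x^0(s')\,ds',\qquad h>0.$$
Suppose that $x$ is $M$-Lipschitzian, $\|x-\bar x\|_\infty\le\varepsilon_0$ on $[a,b]$, and $0\le Mh\le\varepsilon_0$. Then $x^h$ is $M$-Lipschitzian with values in $X$. Define the *defects* $d_h^\pm\ge0$ of $\omega\in S(t)$ by

$$\begin{aligned}
d_h^+(\omega,t;x)^2&:=|\xi-x(t)|^2+\sum_{i=1}^m|y_i-x^h(r_i)|^2,\\
d_h^-(\omega,t;x)^2&:=|\xi-x(t)|^2+\operatorname{dist}^2\big((r_1,y_1);G(t)\big)+\sum_{i=2}^m|y_i-x^h(r_i)|^2 .
\end{aligned}\tag{7}$$

Since $r_i\le t$, we have
$$|d_h^\pm(\omega,t;x)-d_0^\pm(\omega,t;x')|\le c\Big(h+\max_{[a,t]}|x-x'|\Big). \tag{8}$$

**Lemma 2.1.** *There is a constant $\kappa$ such that every $\omega\in S(t)$ has a "correction" $\omega'\in S(t)$ with*
$$d_h^\pm(\omega',t;x)=0,\qquad|\omega'-\omega|\le\kappa\,d_h^\pm(\omega,t;x).$$
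*If $\omega$ depends measurably on $t$, then $\omega'$ can be chosen measurable.*

*Proof.* Put $\xi':=x(t)$ and let $r'$ be a point of $R(\xi',t)$ nearest to $r$. Put $y_i':=x^h(r_i')$, except that for $d^-_h$ we let $y_1'$ be a point of $C(r_1')$ nearest to $y_1$. Finally, let $v'$ be a point of $F(\xi',y',r',t)$ nearest to $v$. The estimate follows from the Lipschitz continuity of $R$, $x^h$, $F$ and, in case (b), $C$. In case (a) one has $r_1'=r_1$. Nearest points can be selected measurably. ∎

Let $A^\pm(t):=\{\omega\in S(t)\mid d_0^\pm(\omega,t;\bar x)=0\}$, and define the *Hamiltonians*
$$H^\pm(t,\lambda,p):=\max\big\{\langle p,v\rangle-\lambda f(\omega,t)\ \big|\ \omega\in A^\pm(t)\big\}. \tag{9}$$
We write $H:=H^-$ for $t<\bar\theta$ and $H:=H^+$ for $t>\bar\theta$. The maximum defining $H$ is taken at the state $\bar x(t)$ over all admissible delays and velocities and, for $t<\bar\theta$, over all $y_1\in C(\bar r_1(t))$.

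In case (b), Lemma 2.1 and the continuity of $S(\cdot)$ make $A^\pm(\cdot)$ Hausdorff continuous at $\bar\theta$. Hence $H^\pm(\cdot,\lambda,p)$ are continuous at $\bar\theta$, uniformly for bounded $(\lambda,p)$.

Consider quadruples $z=(x_0,e,\theta,\omega(\cdot))$, where $x_0\in\mathbb R^n$, $e\in\Omega$, $\theta\in[a,b]$, and $\omega(\cdot)$ is a measurable selection of $S(\cdot)$. In case (a) we fix $\theta=\bar\theta$. Put
$$\|z\|:=|x_0|+|e|+|\theta|+\|\omega\|_{L^1},\qquad \bar z:=(\bar x(a),\bar e,\bar\theta,\bar\omega).$$
Let $Z$ and $Z'$ be the complete metric spaces of quadruples with $\|z-\bar z\|\le\varepsilon_0$ and $\|z-\bar z\|\le\varepsilon_0/2$, respectively.

Each $z$ generates the arc $x(t):=x_0+\int_a^tv$. Its defect $d_h[z](t)$ is $d_h^-(\omega(t),t;x)$ for $t<\theta$ and $d_h^+(\omega(t),t;x)$ for $t>\theta$. The set $Z_0:=\{z\in Z\mid d_0[z]=0\text{ a.e.}\}$ is closed and contains $\bar z$.

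Put $\Gamma(z):=0$ in case (a) and $\Gamma(z):=\sigma(x(\theta),\theta)-a$ in case (b). Given $\varepsilon>0$, $k\ge1$, and a measurable set $E\subset[a,b]$, define

$$V(z):=\Big(\Big[\varphi(e)+\int_a^bf(\omega(t),t)\,dt-J[\bar x,\bar r]+\varepsilon^2\Big]^+,\ (x(a),x(b))-e,\ \Gamma(z)\Big), \tag{10}$$

$$\Phi(z):=|V(z)|+k\int_{[a,b]\setminus E}|v-\dot{\bar x}|^2dt,\qquad J_h(z):=\Phi(z)+h^{-3/2}\int_a^bd_h[z]^2dt. \tag{11}$$

Both $V$ and $\Phi$ are Lipschitzian on $Z$, and $J_h$ is continuous.

**Theorem 2.1.** *Assume (H1)–(H3), and fix $k$, $E$, and $0<\varepsilon\le\varepsilon_0/8$. For every sufficiently small $h>0$ there is $z\in Z'$ such that $\|z-\bar z\|\le2\varepsilon$, $V(z)\ne0$, and*
$$J_h(z)\le J_h(z')+2\varepsilon\|z'-z\|\quad\text{for all }z'\in Z'. \tag{12}$$

*Proof.* We first show that $V\ne0$ on $Z_0$. Suppose that $z\in Z_0$ and $V(z)=0$. In case (b), the function $r_1(t)=\sigma(x(t),t)$ has derivative at least $\gamma$ on $[a,\bar\theta+\gamma]$, equals $a$ at $\theta$, and exceeds $a$ on $[\bar\theta+\gamma,b]$. So in both cases $r_1$ is a bi-Lipschitzian map of $[a,\theta)$ into $[a-\Delta,a)$, and $r_1>a$ on $(\theta,b]$.

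Define a history by $x(r_1(t)):=y_1(t)$ for $t<\theta$, and by $x:=\bar x$ on the rest of $[a-\Delta,a)$. This gives a feasible pair with the same $\omega(\cdot)$ and with cost at most $J[\bar x,\bar r]-\varepsilon^2$, contradicting local minimality.

Since $\Phi\ge0$ and $\Phi(\bar z)=\varepsilon^2$, Ekeland's principle gives $\hat z\in Z_0$ with $\|\hat z-\bar z\|\le\varepsilon$ that minimizes $\Phi+\varepsilon\|\cdot-\hat z\|$ on $Z_0$.

Next we prove a Filippov-type estimate: if $z\in Z'$ and $\|d_0[z]\|_{L^1}$ is small, then
$$\operatorname{dist}(z;Z_0)\le c\|d_0[z]\|_{L^1}. \tag{13}$$
Keep $x_0,e,\theta$ fixed and start with $\omega_0:=\omega$. Let $\omega_{j+1}$ be the correction of $\omega_j$, with $h=0$, relative to the arc generated by $\omega_j$. By (8), the functions $D_j(t):=\int_a^t|\omega_{j+1}-\omega_j|$ satisfy
$$D_0\le\kappa\|d_0[z]\|_{L^1},\qquad D_{j+1}(t)\le c\int_a^tD_j .$$
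Hence $\sum_jD_j(b)\le\kappa \exp(c(b-a))\|d_0[z]\|_{L^1}$. The iterates therefore remain in $Z$ and converge to a point of $Z_0$, which proves (13).

Now put $J_h^*:=J_h+\varepsilon\|\cdot-\hat z\|$. By (8), $J_h^*(\hat z)\le\Phi(\hat z)+ch^{1/2}$. If $z\in Z'$ and $J_h^*(z)\le J_h^*(\hat z)$, then $\|d_h[z]\|_{L^2}=O(h^{3/4})$. By (8) and (13), $z$ lies within $O(h^{3/4})$ of $Z_0$, and so $J_h^*(z)\ge\Phi(\hat z)-O(h^{3/4})$. Consequently $J_h^*(\hat z)-\inf_{Z'}J_h^*\to0$ as $h\to0$.

A second application of Ekeland's principle gives $z\in Z'$ minimizing $J_h^*+\varepsilon\|\cdot-z\|$, with $\|z-\hat z\|\to0$ as $h\to0$. The triangle inequality gives (12). For small $h$ we have $\|z-\bar z\|\le2\varepsilon$, and $V(z)\neq0$ because $V(\hat z)\ne0$. ∎

## 3. Tools of generalized differentiation

We denote by $N$ and $\partial$ the limiting normal cone and the limiting subdifferential. The following facts can be found in Rockafellar and Wets (1998).

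- The normal cone mapping of a closed set has closed graph. So does the subdifferential of a function that is continuous relative to its closed domain.
- If $\phi_1$ is Lipschitzian with constant $L$ and $\phi_2$ is lower semicontinuous, then $\partial(\phi_1+\phi_2)\subset\partial\phi_1+\partial\phi_2$ and $\partial\phi_1\subset L\mathbb B$.
- A normal $(u^*,v^*)$ to the graph of an $L$-Lipschitzian multifunction satisfies $|u^*|\le L|v^*|$.

Put $f_\lambda(\omega,t):=\lambda f(\omega,t)+\delta(\omega;S(t))$ for $\lambda\ge0$. With subdifferentials taken in $\omega$, the sum rule gives
$$\partial f_\lambda\subset\lambda\partial f+N(\cdot;S(t)),\qquad \partial f_{\lambda'}\subset\partial f_\lambda+L|\lambda'-\lambda|\mathbb B. \tag{14}$$

We also need the slope of $\bar x$ at a delayed time. For $s\in[a,b)$, let $D\bar x(s)$ be the set of all limits of
$$\frac{\bar x(s'')-\bar x(s')}{s''-s'}\quad\text{as } s',s''\to s,\ \ a\le s'<s''.$$
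This set may be large at every $s$, so it matters when it can be replaced by the ordinary derivative.

**Definition 3.1.** A time $t$ is *$i$-regular* if $\bar r_i(t)>a$ and there is a $C^1$ function $\rho$ such that:

- $r_i=\rho(\xi,t')$ for all $(\xi,t')$ near $(\bar x(t),t)$ and all $r\in R(\xi,t')$;
- the derivative $\frac{d}{dt}\rho(\bar x(t),t)$ exists and is nonzero.

Put $W_i(t):=\{\dot{\bar x}(\bar r_i(t))\}$ if $t$ is $i$-regular, and $W_i(t):=D\bar x(\bar r_i(t))$ otherwise.

Lemma 3.1 below shows that $\dot{\bar x}(\bar r_i(t))$ exists at almost every $i$-regular time.

Let $T_1(\theta):=(\theta,b]$ and $T_i(\theta):=[a,b]$ for $i\ge2$. For $\beta\in\mathbb R^n$ define

$$\begin{aligned}
\Pi_i(t,\beta)&:=\{\langle\beta,w\rangle\mid w\in W_i(t)\},&&t\in T_i(\bar\theta),\\
\Pi_1(t,\beta)&:=\big\{\pi\ \big|\ (\pi,-\beta)\in N\big((\bar r_1(t),\bar x(\bar r_1(t)));G(t)\big)\big\},&&t<\bar\theta .
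\end{aligned}\tag{15}$$

In case (b), the second set is the coderivative of $C$ applied to $\beta$. In case (a), it is $\mathbb R$ if $-\beta\in N(\bar x(t-\Delta);C(t-\Delta))$ and is empty otherwise.

The next lemma is a nonmonotone variant of the composition lemmas of Brokate and Colonius (1990) and Hartung (2012).

**Lemma 3.1.** *Let $g_k,g$ be real Lipschitzian functions on a compact interval $I$, with $g_k\to g$ in $W^{1,1}$. Let $w_k,w:\mathbb R\to M\mathbb B$ be Borel functions with $w_k\to w$ in $L^1(\mathbb R)$. Then*
$$\int_I|w_k(g_k(t))-w(g(t))|\,|\dot g(t)|\,dt\to0 .$$
*Moreover, $\dot g=0$ a.e. on the preimage under $g$ of any null set.*

*Proof.* Given $\eta>0$, choose a step function $\phi$ with $|\phi|\le1$ and $\int_I(|\dot g|-\phi\dot g)\le\eta$. Let $l$ be its number of steps. For a bounded Borel function $\psi\ge0$ and a Lipschitzian function $\tilde g$, a change of variables on each step gives $\int_I\phi\,\psi(\tilde g)\dot{\tilde g}\le l\|\psi\|_{L^1}$. Hence
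$$\int_I\psi(\tilde g)|\dot g|\le\big(\eta+\|\dot g-\dot{\tilde g}\|_{L^1}\big)\sup\psi+l\|\psi\|_{L^1}. \tag{16}$$
Taking $\tilde g=g$ and $\psi$ the characteristic function of a Borel null set proves the last assertion.

Now choose a continuous $\tilde w:\mathbb R\to M\mathbb B$ with $l\|\tilde w-w\|_{L^1}\le\eta$. Apply (16) to $(\psi,\tilde g)=(|w_k-\tilde w|,g_k)$ and to $(|w-\tilde w|,g)$. Since $\tilde w(g_k)\to\tilde w(g)$ uniformly, the upper limit of the integrals in the lemma is at most $(4M+2)\eta$. ∎

Finally, we record a consequence of Mazur's theorem. If $u_k\to u$ weakly in $L^1$ and $\sup_k|u_k(t)|<\infty$ a.e., then
$$u(t)\in\bigcap_j\overline{\operatorname{co}}\{u_k(t)\mid k\ge j\}=\operatorname{co}\{\text{cluster points of }(u_k(t))\}\quad\text{a.e.} \tag{17}$$

## 4. Necessary optimality conditions for the approximations

Let $z$ be given by Theorem 2.1, and let $x$ be its arc. Define
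$$(\lambda,\zeta,\nu):=V(z)/|V(z)|,\qquad\zeta=(\zeta_a,\zeta_b).$$
Then $\lambda\ge0$, and $\nu=0$ in case (a). Let $w(s):=(x^0(s+h)-x^0(s))/h$ be the derivative of $x^h$. Put $\alpha(t):=2h^{-3/2}(x(t)-\xi(t))$ and
$$\beta_i(t):=2h^{-3/2}\big(x^h(r_i(t))-y_i(t)\big),\quad\pi_i(t):=\langle\beta_i(t),w(r_i(t))\rangle,\qquad t\in T_i(\theta). \tag{18}$$
For $t<\theta$, choose measurably a point $P(t)\in G(t)$ nearest to $(r_1(t),y_1(t))$, and put
$$(\pi_1(t),-\beta_1(t)):=2h^{-3/2}\big((r_1(t),y_1(t))-P(t)\big)\in N(P(t);G(t)). \tag{19}$$

Let $\chi_h(s)$ equal $1$ for $s\le0$, $1-s/h$ for $0\le s\le h$, and $0$ for $s\ge h$. In this section $\sigma_x$ and $\sigma_t$ are evaluated at $(x(\theta),\theta)$. Define

$$p(s):=-\zeta_b-\nu\sigma_x1_{\{s<\theta\}}-\int_s^b\alpha\,dt-\sum_i\int_{T_i(\theta)}\chi_h(s-r_i(t))\beta_i(t)\,dt, \tag{20}$$

$$p_a:=-\zeta_b-\nu\sigma_x-\int_a^b\alpha\,dt-\sum_i\int_{T_i(\theta)}\beta_i\,dt .$$

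In case (b), write $p^\pm:=p(\theta\pm)$, so that $p^+-p^-=\nu\sigma_x$. Finally, put $\ell(t):=\varepsilon+k|v(t)-\dot{\bar x}(t)|$.

**Theorem 4.1.** *In the setting of Theorem 2.1, let $k\varepsilon\le1$, and in case (b) let $E\supset[\bar\theta-4\varepsilon,\bar\theta+4\varepsilon]$. If $h\le\varepsilon^2$ is sufficiently small, then $\sup|p|\le c$, and for a.e. $t$:*

$$|(\alpha,\beta,\pi)(t)|\le c\big(\lambda+|p(t)|+\ell(t)\big),\qquad d_h[z](t)\le ckh^{3/2}, \tag{21}$$

$$(\alpha(t),\beta(t),-\pi(t),p(t))\in\partial f_\lambda(\omega(t),t)+2\ell(t)\mathbb B, \tag{22}$$

$$|v(t)-\dot{\bar x}(t)|\le ck^{-1/2}\quad\text{if }t\notin E, \tag{23}$$

$$\langle p(t),v(t)\rangle-\lambda f(\omega(t),t)\ge H^\pm(t,\lambda,p(t))-c\varepsilon\quad\text{if }t\in E,\ \pm(t-\theta)>0. \tag{24}$$

*Furthermore,*
$$|\zeta_a-p_a|\le2\varepsilon,\qquad\zeta\in\lambda\partial\varphi(e)+N(e;\Omega)+3\varepsilon\mathbb B, \tag{25}$$
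*and in case (b)*
$$H^-(\bar\theta,\lambda,p^-)-H^+(\bar\theta,\lambda,p^+)-\nu\sigma_t=o(1)\quad\text{as }\varepsilon\to0. \tag{26}$$
*The constant $c$ and the term $o(1)$ are uniform in $k$, $E$, and $h$, and $c$ does not depend on $\varepsilon$.*

*Proof.* The function $(s,u)\mapsto|(s^+,u)|$ is $C^1$ where it is positive. The squared defects are quadratic in the values of $x$ and $x^h$. Hence, when the arc changes by an absolutely continuous function $u$, the resulting first-order change of $J_h$ is

$$\begin{aligned}
&\langle\zeta,(u(a),u(b))\rangle+\nu\langle\sigma_x,u(\theta)\rangle+\int_a^b\langle\alpha,u\rangle\,dt+\sum_i\int_{T_i(\theta)}\langle\beta_i,u^h(r_i)\rangle\,dt\\
&\qquad=\langle\zeta_a-p_a,u(a)\rangle-\int_a^b\langle p,\dot u\rangle\,ds,
\end{aligned}\tag{27}$$

with remainder $o(\|u\|_\infty)$. The equality follows from Fubini's theorem and the identity $u^h(r)=u(a)+\int_a^b\chi_h(s-r)\dot u(s)\,ds$.

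Varying $x_0$ in (12) gives the first part of (25). Varying $e$ shows that $e$ is a local minimizer of $\lambda\varphi-\langle\zeta,\cdot\rangle+3\varepsilon|\cdot-e|$ on $\Omega$. The sum rule then gives the second part.

*Pointwise minimality.* Replace $\omega(\cdot)$ by another selection $\omega'(\cdot)$ on an interval $I$ of length $\tau$. The arc changes by $O(\tau)$ uniformly. Thus (12) and (27) give
$$\int_I\big[\Lambda(\omega'(t),t)-\Lambda(\omega(t),t)\big]dt\ge-o(\tau),$$
where
$$\begin{aligned}\Lambda(\omega',t):={}&\lambda f(\omega',t)-\langle p(t),v'\rangle+k1_{[a,b]\setminus E}(t)|v'-\dot{\bar x}(t)|^2\\&+h^{-3/2}d_h^\pm(\omega',t;x)^2+2\varepsilon|\omega'-\omega(t)|\end{aligned}$$
and the sign is that of $t-\theta$. Apply this at Lebesgue points to countably many selections whose values are dense in $S(t)$. It follows that, for a.e. $t$,
$$\omega(t)\ \text{ minimizes }\ \Lambda(\cdot,t)\ \text{ on }S(t). \tag{28}$$

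For $t<\theta$, the squared distance to $G(t)$ can be replaced in (28) by its majorant $|(r_1',y_1')-P(t)|^2$, since the two agree at $\omega(t)$. The penalty term is then $C^1$, with gradient $(-\alpha,-\beta,\pi,0)$ at $\omega(t)$. The sum rule yields (22).

*Bounds.* Compare $\omega(t)$ in (28) with its own correction. With $d:=d_h[z](t)$, this gives
$$h^{-3/2}d^2\le\big(\lambda L+|p(t)|+2\ell(t)\big)\kappa d+k\kappa^2d^2 .$$
If $h^{-3/2}\ge2k\kappa^2$, we obtain $h^{-3/2}d\le c(\lambda+|p(t)|+\ell(t))$. Since $|w|\le M$, the first inequality in (21) follows.

We have $\|\ell\|_{L^1}\le c$, and $\chi_h(s-r_i(t))=0$ for $t\le s-h$. Therefore (20) gives
$$|p(s)|\le c_1+c_1\int_{\max\{a,s-h\}}^b|p(t)|\,dt$$
with a constant $c_1$ of the same kind as $c$. Take $h$ so small that $\exp(4c_1h)\le2$. Then $Q:=\sup_s\exp(4c_1s)|p(s)|$ is finite and satisfies $Q\le c_1\exp(4c_1b)+Q/2$. Hence $\sup|p|\le c$, and the second inequality in (21) follows.

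By (8), every point of $A^\pm(t)$ has a correction relative to $x^h$ within distance $c\varepsilon$. If $t\notin E$, then $t$ does not lie between $\theta$ and $\bar\theta$. Comparing $\omega(t)$ in (28) with the correction of $\bar\omega(t)$ gives
$$k|v(t)-\dot{\bar x}(t)|^2\le c+ck\varepsilon^2,$$
which proves (23). If $t\in E$, comparison with the correction of a maximizer in (9) gives (24).

*Variation of $\theta$ in case (b).* By (8), (21), and Lemma 2.1, the point $\omega(t)$ lies within $c\varepsilon$ of $A^\pm(t)$ for a.e. $t$ with $\pm(t-\theta)>0$.

Replace $\theta$ by $\theta+\tau$. On $I:=[\theta,\theta+\tau]\subset E$, replace $\omega(t)$ by a measurable correction $\omega'(t)$ of a maximizer for $H^-(t,\lambda,p^-)$. The new penalty on $I$ is $o(\tau)$, and $\Gamma$ changes by $\int_I(\sigma_t+\langle\sigma_x,v'\rangle)\,dt+o(\tau)$. The remaining terms of (27) contribute $-\int_I\langle p^+,v'-v\rangle\,dt+o(\tau)$. Thus (12) gives
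$$\begin{aligned}0&\le\nu\sigma_t\tau+\int_I\big[\langle p^+,v\rangle-\lambda f(\omega,t)\big]dt-\int_I\big[\langle p^-,v'\rangle-\lambda f(\omega',t)\big]dt+c\varepsilon\tau+o(\tau)\\&\le\int_I\big[\nu\sigma_t+H^+(t,\lambda,p^+)-H^-(t,\lambda,p^-)\big]dt+c\varepsilon\tau+o(\tau).\end{aligned}$$

Next replace $\theta$ by $\theta-\tau$, and on $I:=[\theta-\tau,\theta]$ use corrections of maximizers for $H^+(t,\lambda,p^+)$. Now $\Gamma$ changes by $-\int_I(\sigma_t+\langle\sigma_x,v\rangle)\,dt+o(\tau)$, and the same computation gives
$$0\le\int_I\big[-\nu\sigma_t+H^-(t,\lambda,p^-)-H^+(t,\lambda,p^+)\big]dt+c\varepsilon\tau+o(\tau).$$
Divide both inequalities by $\tau$ and let $\tau\to0$. Since $|\theta-\bar\theta|\le2\varepsilon$ and $H^\pm$ are continuous at $\bar\theta$, we obtain (26). ∎

## 5. Optimality conditions for inclusions with state-dependent and controlled delays

From now on $\sigma_x$ and $\sigma_t$ are evaluated at $(\bar x(\bar\theta),\bar\theta)$ unless stated otherwise.

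**Theorem 5.1.** *Let $(\bar x,\bar r)$ be a local minimizer for $(P)$ under (H1)–(H3). Then there are numbers $\lambda\ge0$ and $\nu$, with $\nu=0$ in case (a), functions $\alpha,\beta_1,\dots,\beta_m\in L^\infty([a,b];\mathbb R^n)$, and a right-continuous function $p:[a,b]\to\mathbb R^n$ of bounded variation that satisfy the following conditions.*

*The adjoint equation: for all $s\in[a,b]$,*
$$p(s)=p(b)-\int_s^b\alpha(t)\,dt-\sum_{i=1}^m\int_{\{t\,\mid\,\bar r_i(t)>s\}}\beta_i(t)\,dt-\nu\sigma_x1_{\{s<\bar\theta\}}. \tag{29}$$

*The Euler–Lagrange inclusion: for a.e. $t\in[a,b]$,*
$$\begin{aligned}(\alpha(t),\beta(t))\in\operatorname{co}\big\{(\alpha',\beta')\ \big|\ &(\alpha',\beta',-\pi,p(t))\in\partial f_\lambda(\bar\omega(t),t)\\&\text{for some }\pi\text{ with }\pi_i\in\Pi_i(t,\beta_i'),\ i=1,\dots,m\big\}.\end{aligned} \tag{30}$$

*The Weierstrass condition:*
$$\langle p(t),\dot{\bar x}(t)\rangle-\lambda f(\bar\omega(t),t)=H(t,\lambda,p(t))\quad\text{a.e. }t\in[a,b]. \tag{31}$$

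*The transversality condition:*
$$(p(a-),-p(b))\in\lambda\partial\varphi(\bar e)+N(\bar e;\Omega),\qquad p(a-):=p(a)-\sum_i\int_{\{\bar r_i=a\}}\beta_i\,dt. \tag{32}$$

*The jump condition, in case (b):*
$$H^-(\bar\theta,\lambda,p(\bar\theta-))-H^+(\bar\theta,\lambda,p(\bar\theta))=\nu\sigma_t. \tag{33}$$

*The nontriviality condition:*
$$\lambda+|p(b)|>0. \tag{34}$$

*Proof.* **Step 1: choice of the sets $E_k$.** Let $\mu$ be the finite measure
$$\mu(B):=\sum_i\operatorname{meas}\{t\in T_i(\bar\theta)\mid\bar r_i(t)\in B\}.$$
It has at most countably many atoms, and in case (b) the point $\bar\theta$ is not one of them. The excess
$$\mathcal E(t,\lambda,p):=H(t,\lambda,p)-\langle p,\dot{\bar x}(t)\rangle+\lambda f(\bar\omega(t),t)\ge0$$
is measurable in $t$. It is Lipschitzian in $(\lambda,p)$, with a constant $c_2$ independent of $t$.

Consider the countable family of sets
$$\{t\in I\mid\mathcal E(t,\lambda',p')>\eta\}, \tag{35}$$
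where $I\subset(a,b)$ is an open interval with rational ends, and $\lambda'\ge0$, $p'$, $\eta>0$ are rational. List those of positive measure as $B_1,B_2,\dots$; the list may be finite or empty. In each $B_j$ choose a density point $s_j$ that is not an atom of $\mu$. In case (b), add the point $s_0:=\bar\theta$.

Choose $\varrho_k\in(0,1]$ so that the $3\varrho_k$-neighborhood of $\{s_j\mid j\le k\}$ has $\mu$-measure at most $2^{-k}$. Let $E_k$ consist of the points of $[a,b]$ within distance $\varrho_k$ of this finite set. Put
$$\varepsilon_k:=4^{-k}\min\big\{\varepsilon_0/8,\ \varrho_k,\ \operatorname{meas}(E_k\cap B_j)\ (1\le j\le k)\big\}>0. \tag{36}$$

Apply Theorems 2.1 and 4.1 with $(k,E_k,\varepsilon_k)$ and a sufficiently small $h_k\le\varepsilon_k^2$. Mark the resulting objects by the index $k$. By (36),
$$\sum_kk\varrho_k^{-1}\|\omega_k-\bar\omega\|_{L^1}<\infty.$$
Hence $\varrho_k^{-1}|\omega_k(t)-\bar\omega(t)|\to0$ and $\ell_k(t)\to0$ a.e., and the functions $\ell_k$ have an integrable majorant. By (21), so do the functions $(\alpha_k,\beta_k,\pi_k)$.

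**Step 2: the slopes.** We claim that, along a subsequence, for every $i$ and a.e. $t\in T_i(\bar\theta)$,
$$\text{all cluster points of }w_k(r_{k,i}(t))\text{ belong to }W_i(t). \tag{37}$$

By the Borel–Cantelli lemma, for a.e. $t\in T_i(\bar\theta)$ and all large $k$, the point $\bar r_i(t)$ lies outside the $3\varrho_k$-neighborhood chosen in Step 1. For large $k$ we also have $|r_{k,i}(t)-\bar r_i(t)|<\varrho_k$ and $h_k<\varrho_k$. So the interval $[r_{k,i}(t),r_{k,i}(t)+h_k]$ misses $E_k$. It lies in $[a,b]$ for large $k$, because $r_{k,i}(t)\le t<b$, $r_{k,i}\ge a$ for $i\ge2$, and $\bar r_1(t)>a$ on $T_1(\bar\theta)$.

By (23), $w_k(r_{k,i}(t))$ then differs from the difference quotient of $\bar x$ over this interval by at most $ck^{-1/2}$. Its cluster points therefore lie in $D\bar x(\bar r_i(t))$.

It remains to treat regular times. Up to a null set, they are covered by countably many compact intervals $I$, on each of which one function $\rho$ from Definition 3.1 represents $r_i$ in a tube around $\bar x$. On such an interval,
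$$g_k:=\rho(x_k(\cdot),\cdot)\to g:=\rho(\bar x(\cdot),\cdot)\quad\text{in }W^{1,1}(I).$$
Also $w_k\to\dot{\bar x}\,1_{[a,b]}$ in $L^1(\mathbb R)$, since $w_k$ is a moving average of $v_k1_{[a,b]}$. By Lemma 3.1, $w_k(g_k)\to\dot{\bar x}(g)$ in measure on $I\cap\{\dot g\ne0\}$.

For large $k$ we have $r_{k,i}(t)=\rho(\xi_k(t),t)$ a.e. on $I$. Since $w_k$ is Lipschitzian with constant $2M/h_k$, estimate (21) gives
$$|w_k(r_{k,i}(t))-w_k(g_k(t))|=O\big(h_k^{-1}|\xi_k(t)-x_k(t)|\big)=O(kh_k^{1/2})\to0 .$$
A diagonal subsequence yields a.e. convergence on all these intervals, which proves (37).

**Step 3: passage to the limit.** Along a further subsequence, $(\lambda_k,\zeta_k,\nu_k)$ converges to a unit vector $(\lambda,\zeta,\nu)$. By the Dunford–Pettis theorem, we may also assume that $(\alpha_k,\beta_k)\to(\alpha,\beta)$ weakly in $L^1$. Define $p$ by (29) with $p(b):=-\zeta_b$. It is right-continuous and has bounded variation.

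Let $s\in(a,b)$ not be an atom of $\mu$, and let $t_k\to s$. Then
$$1_{T_i(\theta_k)}(t)\,\chi_{h_k}(t_k-r_{k,i}(t))\to1_{\{\bar r_i>s\}}(t)\quad\text{a.e.}$$
The functions $\beta_k$ have an integrable majorant and converge weakly, so the integrals in (20) converge. Thus
$$p_k(t_k)\to p(s)\quad\text{whenever }t_k\to s,\ \ s\ne\bar\theta,\ \ \mu(\{s\})=0. \tag{38}$$
The same argument gives $p_{a,k}\to p(a-)$ and, in case (b), $p_k^-\to p(\bar\theta-)$ and $p_k^+\to p(\bar\theta)$. Hence (25) and (26) imply (32), (33), and $\zeta_a=p(a-)$.

For a.e. $t$, the sequence $(\alpha_k,\beta_k,\pi_k)(t)$ is bounded. Let $(\alpha',\beta',\pi)$ be one of its cluster points. By (14), (22), (38), and closedness of the graph of $\partial f_\lambda(\cdot,t)$,
$$(\alpha',\beta',-\pi,p(t))\in\partial f_\lambda(\bar\omega(t),t).$$
If $t\in T_i(\bar\theta)$, then $\pi_i\in\Pi_i(t,\beta_i')$ by (18) and (37). If $i=1$ and $t<\bar\theta$, the same inclusion follows from (19), because $P_k(t)\to(\bar r_1(t),\bar x(\bar r_1(t)))$. Now (17) proves (30). Together with (21), it also gives
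$$|(\alpha(t),\beta(t))|\le c(\lambda+|p(t)|)\quad\text{a.e.} \tag{39}$$
In particular, $\alpha$ and $\beta$ are essentially bounded.

**Step 4: the Weierstrass condition.** Suppose that $\mathcal E(t,\lambda,p(t))>0$ on a set of positive measure. In this set choose $s\in(a,b)\setminus\{\bar\theta\}$ that is not an atom of $\mu$ and belongs to no null member of the family (35). Choose rational $\eta>0$, $\lambda'\ge0$, and $p'$ such that
$$\mathcal E(s,\lambda,p(s))>3\eta,\qquad c_2|(\lambda',p')-(\lambda,p(s))|<\eta/2 .$$
By (38), there is an open interval $I\subset(a,b)$ with rational ends, containing $s$ and with $\bar\theta\notin\operatorname{cl}I$, such that
$$c_2|(\lambda_k,p_k(t))-(\lambda',p')|<\eta\quad\text{for all }t\in I\text{ and all large }k.$$
The set $\{t\in I\mid\mathcal E(t,\lambda',p')>2\eta\}$ contains $s$, so it is one of the sets $B_j$. On it, $\mathcal E(t,\lambda_k,p_k(t))>\eta$ for large $k$.

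For large $k$, the differences $t-\theta_k$ and $t-\bar\theta$ have the same sign on $I$. Hence (24) gives
$$\eta<\mathcal E(t,\lambda_k,p_k(t))\le c\varepsilon_k+c|\omega_k(t)-\bar\omega(t)|\quad\text{a.e. on }E_k\cap B_j .$$
Averaging over $E_k\cap B_j$ and using (36), we get $\eta\le c\,4^{-k}$ for all large $k$ in the subsequence. This contradiction proves (31).

**Step 5: nontriviality.** Suppose that $\lambda=0$ and $p(b)=0$. Since $\bar r_i(t)>s$ implies $t>s$, relations (29) and (39) give $|p(s)|\le c\int_s^b|p|$ for $s\ge\bar\theta$. Thus $p=0$ on $[\bar\theta,b]$.

In case (b), it follows that $p(\bar\theta-)=-\nu\sigma_x$. Condition (33) becomes
$$\max\big\{-\nu(\sigma_t+\langle\sigma_x,v\rangle)\ \big|\ \omega\in A^-(\bar\theta)\big\}=0,$$
and (H3)(b) forces $\nu=0$. So $\nu=0$ in both cases.

Gronwall's inequality now gives $p=0$ on $[a,b]$, and (39) gives $\alpha=0$ and $\beta=0$. Hence $\zeta_a=p(a-)=0$. This contradicts $|(\lambda,\zeta,\nu)|=1$. ∎

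The conditions take a familiar form for a Mayer problem with $m=1$ and $F$ independent of $r$. The change of variable $r\mapsto r-\sigma(\xi,t)$ turns (30) into
$$(\alpha(t),\beta(t))\in\operatorname{co}\big\{(u+\pi\sigma_x(\bar x(t),t),\,\beta')\ \big|\ (u,\beta')\in D^*F(-p(t)),\ \pi\in\Pi_1(t,\beta')\big\}.$$
Here $D^*F$ is the coderivative of $F(\cdot,\cdot,t)$ at $(\bar x(t),\bar x(\bar r(t)),\dot{\bar x}(t))$. Condition (33) has the form known for multiprocesses; compare Clarke and Vinter (1989).

**Corollary 5.1.** *Let $m=1$ and $\sigma=t-\Delta$, and let $F$ and $f$ be independent of $r$. Let $\bar x$ be a local minimizer under (H1) and (H2), with $C$ measurable. Then there are $\lambda\ge0$ and absolutely continuous functions $p_0$ on $[a,b]$ and $q$ on $[a-\Delta,b]$ such that $q=0$ on $[b-\Delta,b]$ and*

$$\begin{aligned}(\dot p_0(t),\dot q(t-\Delta))\in\operatorname{co}\big\{(u,w)\ \big|\ (u,w,p_0(t)+q(t))\in{}&\lambda\partial f(\bar x(t),\bar x(t-\Delta),\dot{\bar x}(t),t)\\&+N\big((\bar x(t),\bar x(t-\Delta),\dot{\bar x}(t));\operatorname{gph}F(\cdot,\cdot,t)\big)\big\}\end{aligned}$$

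*for a.e. $t\in[a,b]$. Moreover,*
$$-\dot q(s)\in\operatorname{co}N(\bar x(s);C(s))\quad\text{a.e. }s\in[a-\Delta,a), \tag{40}$$
*and $p:=p_0+q$ satisfies (31), (32), and (34), with $p(a-)=p(a)$.*

*Proof.* Apply Theorem 5.1 in case (a). Put $q(s):=-\int_{\min\{s+\Delta,b\}}^b\beta_1\,dt$ and $p_0:=p-q$. Then $\dot q(t-\Delta)=\beta_1(t)$, and (29) gives $\dot p_0=\alpha$. Since $r$ is constant on $S(t)$, the two inclusions follow from (30), (14), and (15). ∎

This recovers Theorem 5.1 of Mordukhovich and Wang (2003). To meet (H1) and (H2) under their assumptions, take their neighborhood $U$ bounded and intersect $C(s)$ with a small closed ball in $U$ centered at $\bar x(s)$. Extend $F$ to $X$ by continuity, and extend $f$ from $S(t)$ with the same Lipschitz constant. These operations change neither $\partial f_\lambda$ nor the normal cones at the reference points, so (14) can be applied with the original integrand. For convex $C(s)$, inclusion (40) is their tail condition. Finally, the limiting constructions used here are contained in their extended ones.

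The first example shows that the adjoint arc may have to be discontinuous, and that a fixed one-sided derivative cannot replace $D\bar x$.

**Example 5.1.** On $[0,4]$, maximize $\int_3^4x_1(x_2(t))\,dt$ subject to $|\dot x_1|\le1$, $\dot x_2=0$, and $x_1(0)=x_1(4)=0$. Here $\Delta=0$ and $r_1=t$, while $r_2=x_2$ on $[3,4]$ and $r_2=t$ before. The arc $\bar x_1=2-|t-2|$, $\bar x_2=2$ is optimal.

By (29) and (30), the component $p_1$ is constant except for a jump of size $-\lambda$ at $t=2$. Also $\dot p_2=-\lambda w(t)1_{[3,4]}(t)$ with $w(t)\in[-1,1]$, and (32) gives $p_2(0)=p_2(4)=0$. If $\lambda=0$, then (31) forces $p_1=0$, contrary to (34). So $p$ is discontinuous and $\int_3^4w\,dt=0$, which excludes both $w\equiv1$ and $w\equiv-1$.

The second example shows that *Theorem 5.1 becomes false if "$C^1$" is replaced by "Lipschitzian" in Definition 3.1*, even when the optimal delays are constant on the interval where they act. A related conflict between differentiability at a point and nonsmooth endpoint sets was found by Bressan (2007).

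**Example 5.2.** Let $O$ be the union, over $j\ge0$, of the open intervals of radius $4^{-j}/8$ centered at the points of $2^{-j}\mathbb Z$. This set is 1-periodic, and $l:=\operatorname{meas}(O\cap[0,1])\le1/2$.

For $\tau=2^{-j}$, put $g_\tau(s):=\tau\lfloor s/\tau\rfloor$. Interpolate linearly in $\tau$ between consecutive such values, and put $g_\tau(s):=s$ for $\tau\le0$. Then $g_\tau(s)$ is nondecreasing in $s$ and 1-Lipschitzian in $\tau$. Hence
$$\rho(\tau,t):=\min\{s\in[0,1]\mid (s+g_\tau(s))/2\ge t-2\},\qquad \tau\le1,\ t\in[2,3],$$
is Lipschitzian in $(\tau,t)$, and $\rho(0,t)=t-2$.

For $2^{-j-1}\le\tau\le2^{-j}$, the image of Lebesgue measure under $\rho(\tau,\cdot)$ is the mean of two probability measures. One is Lebesgue measure on $[0,1]$, and the other is carried by $2^{-j-1}\mathbb Z$. If $\dot\psi=1_O$, $0<\tau\le1$, and $|s|\le\tau^2/32$, it follows that
$$\int_2^3\big[\psi(\rho(\tau,t)+s)-\psi(\rho(\tau,t))\big]dt=\frac{ls+s}{2}. \tag{41}$$

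For $d>0$ and $\eta\in\mathbb R^2$, let $K(d,\eta)$ be the circle $|u|=d$ with an open arc removed. The arc is centered at $d\eta/|\eta|$ and has half-length $\min\{d,(2|\eta|-d)^+\}$. Put $K(0,\eta):=\{0\}$. The arc is nonempty only where $|\eta|>d/2$, and there its center is Lipschitzian in $(d,\eta)$. So $K$ is Lipschitzian. By construction, $u\notin K(d,u)$ whenever $d>0$.

On $[-1,3]$, with $\Delta=0$, consider the state $(\psi,\tau,u,\eta)\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R^2$. With $c_0:=2/(1-l)$, the dynamics are
$$\dot\psi=1_O(t),\qquad\dot\tau=0,\qquad\dot u=0,$$
$$\dot\eta_j=c_01_{[2,3]}(t)\big[\psi(\rho(\tau,t)+u_j)-\psi(\rho(\tau,t))-lu_j\big],\qquad j=1,2.$$
All delayed arguments are set equal to $t$ for $t<2$. Minimize $-\tau(3)$ subject to
$$\psi(-1)=0,\qquad\eta(-1)=0,\qquad u(3)\in K\big((\tau(3)^+)^2/32,\ \eta(3)\big).$$

If $0<\tau\le1$, the endpoint constraint gives $|u|=\tau^2/32$. Then (41) gives $\eta(3)=u$, which is impossible. Hence $\tau=0$, $u=0$, $\eta=0$ is a local minimizer, and (H1)–(H3) hold. On $[2,3]$, the three optimal arguments that occur in the dynamics equal $t-2$.

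Suppose that (29), (30), and (32) held with $W_i(t)=\{\dot{\bar x}(t-2)\}$ for these arguments. Apart from the term $\rho(\tau,t)$, the relations defining $S(t)$ near $\bar\omega(t)$ are affine, and normals are orthogonal to the directions in which $S(t)$ is locally invariant. So (29) and (30) show that $p_\eta$ is constant and
$$\dot p_{u_j}(t)=c_0\,p_{\eta_j}\big(l-1_O(t-2)\big)1_{[2,3]}(t).$$
The right-hand side has zero integral. Since $u(-1)$ is free, $p_u(3)=p_u(-1)=0$.

Because $K$ is Lipschitzian, (32) now gives $p_\eta=0$, $p_\psi(3)=0$, and $p_\tau(3)=\lambda$. With $p_\eta=0$, inclusion (30) gives first $\beta=0$ and $\pi=0$, and then $\alpha=0$ by the Lipschitz continuity of $\rho$. Since $\tau(-1)$ is free, $\lambda=p_\tau(3)=p_\tau(-1)=0$. Thus (34) fails.

## References

Asher, R.B. and Sebesta, H.R. (1971) Optimal control of systems with state-dependent time delay. *Internat. J. Control*, **14**, 353–365.

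Boccia, A. and Vinter, R.B. (2017) The maximum principle for optimal control problems with time delays. *SIAM J. Control Optim.*, **55**, 2905–2935. Preliminary version: arXiv:1612.08393.

Bressan, A. (2007) On the intersection of a Clarke cone with a Boltyanskii cone. *SIAM J. Control Optim.*, **45**, 2054–2064.

Brokate, M. and Colonius, F. (1990) Linearizing equations with state-dependent delays. *Appl. Math. Optim.*, **21**, 45–52.

Clarke, F.H. (2005) *Necessary Conditions in Dynamic Optimization*. Mem. Amer. Math. Soc., **173**, no. 816.

Clarke, F.H. and Vinter, R.B. (1989) Optimal multiprocesses. *SIAM J. Control Optim.*, **27**, 1072–1091.

Clarke, F.H. and Watkins, G.G. (1986) Necessary conditions, controllability and the value function for differential-difference inclusions. *Nonlinear Anal.*, **10**, 1155–1179.

Clarke, F.H. and Wolenski, P.R. (1996) Necessary conditions for functional differential inclusions. *Appl. Math. Optim.*, **34**.

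Hartung, F. (2012) On second-order differentiability with respect to parameters for differential equations with state-dependent delays. arXiv:1201.0269.

Ioffe, A.D. (1997) Euler–Lagrange and Hamiltonian formalisms in dynamic optimization. *Trans. Amer. Math. Soc.*, **349**, 2871–2900.

Jiang, Y., Mendico, C., Wei, Y., Zeng, F. and Zheng, Z. (2026) State-dependent delays in optimal control and Hamilton–Jacobi equations. arXiv:2609.27776.

Mordukhovich, B.S. and Wang, L. (2003) Optimal control of constrained delay-differential inclusions with multivalued initial conditions. *Control and Cybernetics*, **32**, no. 3.

Mordukhovich, B.S., Wang, D. and Wang, L. (2010) Optimization of delay-differential inclusions in infinite dimensions. *Pacific J. Optim.*, **6**, 353–374.

Rockafellar, R.T. and Wets, R.J.-B. (1998) *Variational Analysis*. Springer, Berlin.

Vinter, R.B. and Zheng, H. (1997) The extended Euler–Lagrange condition for nonconvex variational problems. *SIAM J. Control Optim.*, **35**, 56–77.
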